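\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Distortion Bounds for Hashing Gaussian and Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many kernel methods for high-dimensional data rely on a hash function whose collision probability is close to the kernel. The Gaussian kernel is not exactly a collision probability, and it has been unknown whether it is one up to a constant factor.

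We show that it is not, and we determine the best factor. In $\R^d$ it is $\Theta((d/\log d)^{1/4})$. For the softmax kernel on the unit sphere at inverse temperature $\beta$, the same formula holds with $\min\{\beta,d\}$ in place of $d$. Both lower bounds allow data and queries to be hashed by different functions.

We then characterize, under a mild regularity condition at infinity, the positive definite radial kernels for which the factor is independent of the dimension. The same inequality also gives the optimal trade-off between the two collision probabilities of Euclidean locality-sensitive hashing, up to an absolute constant.
\end{abstract}

\section{Introduction}

A random hash function defines a kernel, namely the probability that two points receive the same label. Sums of such a kernel can be estimated by counting the points in a bucket, and the contents of a bucket form an importance sample. These facts underlie random binning features \cite{RR07}, sublinear-time density estimation \cite{CS17,BIW19}, streaming sketches \cite{CS20} and private density estimation \cite{WNM23}. To use such a method with a prescribed kernel, one must first find a hash function that matches it, exactly or approximately.

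\paragraph{Exact Kernel Hashing:}
The Jaccard similarity \cite{Bro97}, the angular similarity \cite{Cha02} and the Laplacian kernel \cite{RR07} are collision probabilities. Random tessellations realize $e^{-\|x-y\|_2}$ \cite{OT22}, and Gorodissky and Wagner \cite{GW26} recently gave efficient schemes for $e^{-\|x-y\|_p}$, $1<p\le2$, on bounded regions. Chierichetti and Kumar \cite{CK15} determined which transformations preserve this property. Charikar \cite{Cha02} showed that one minus a collision probability obeys the triangle inequality, which excludes the Gaussian kernel (see also \cite{GW26}).

\paragraph{Approximate Kernel Hashing:}
Chierichetti, Kumar, Panconesi and Terolli \cite{CKPT19} defined the \emph{distortion} of a similarity as the best factor within which a collision probability approximates it, and computed it for several set similarities. The same quantity enters the variance bound for the hashing-based estimators of Charikar and Siminelakis \cite{CS17}. They obtained constant distortion for the exponential and $t$-Student kernels on bounded sets. For the Gaussian kernel on a set $S$ of diameter $R$, their scheme has distortion and evaluation time $e^{O(R^{4/3}\log\log|S|)}$. Andoni and Indyk \cite{AI09} proposed a hashable proxy built from the function $\mathrm{erfc}$. Its ratio to the Gaussian kernel decays like the inverse of the distance, so its distortion is of order $R$. The lack of a good hash for the Gaussian kernel is a recurring obstacle \cite{RR07,SRB19,WNM23}. To our knowledge, however, no lower bound beyond a constant was known.

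\begin{center}
\emph{How closely can a collision probability approximate the Gaussian kernel,\\ and for which radial kernels is the loss independent of the dimension?}
\end{center}

We study these questions in two models.

\paragraph{Symmetric:}
A hash family on a finite set $S$ is a random function $h$ on $S$. Its collision probability is $p(x,y)=\Pr[h(x)=h(y)]$.

\paragraph{Asymmetric:}
A hash family is a random pair $(h,g)$ of functions, one for data and one for queries, and $p(x,y)=\Pr[h(x)=g(y)]$. This includes the symmetric model.

\subsection{Problem Definitions}

Let $K:\mathcal X\times\mathcal X\to(0,1]$ satisfy $K(x,x)=1$. In either model, the \emph{distortion} of $K$ is the least $D\in[1,\infty]$ such that every finite $S\subseteq\mathcal X$ has a hash family with
\[
K(x,y)/D\le p(x,y)\le K(x,y)\qquad\text{for all }x,y\in S.
\]
The family may depend on $S$, and its running time is unrestricted. The partitions of $\mathcal X$ form a compact subset of $\{0,1\}^{\mathcal X\times\mathcal X}$, so nothing is lost by considering only finite sets.

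\begin{problem}[\emph{Gaussian Distortion}]\label{p:gauss}
Determine the distortion of the Gaussian kernel $e^{-\|x-y\|^2}$ on $\R^d$, and of the softmax kernel $e^{\beta(\ip xy-1)}$ on the unit sphere of $\R^d$.
\end{problem}

By Schoenberg's theorem \cite{Sch38}, a continuous kernel $k(\|x-y\|^2)$ with $k(0)=1$ is positive definite in every dimension exactly when $k(t)=\int e^{-zt}\,d\nu(z)$ for a probability measure $\nu$ on $[0,\infty)$. We call such a function $k$ a \emph{profile}.

\begin{problem}[\emph{Dimension-Free Hashing}]\label{p:radial}
Determine the profiles $k$ for which the distortion of $k(\|x-y\|^2)$ on $\R^d$ is bounded independently of $d$.
\end{problem}

\subsection{Our Contributions}

We solve Problem~\ref{p:gauss} up to absolute constants, and Problem~\ref{p:radial} for profiles that do not oscillate at infinity. Both answers are governed by the function
\[
\Psi(x)=\frac{e^{-x}}{\sqrt{1+x}} .
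\]

\subsubsection{Results on the Gaussian kernel (Problem~\ref{p:gauss})}

The following bounds hold in both models.
\begin{enumerate}
\item \textbf{Gaussian kernel.} Its distortion on $\R^d$ is $\Theta((d/\log d)^{1/4})$. No profile has distortion of larger order (Theorems~\ref{t:upper} and~\ref{t:lower}).
\item \textbf{Softmax kernel.} Its distortion is $\Theta((m/\log m)^{1/4})$, where $m=\min\{\beta,d\}\ge3$ (Theorems~\ref{t:softmax} and~\ref{t:lower}).
\item \textbf{Bounded data.} On sets of diameter $R$ in unrestricted dimension, the worst-case distortion of the Gaussian kernel is $\sqrt R$ up to a factor $O((\log R)^{1/4})$ (Theorem~\ref{t:ball} and Remark~\ref{r:cons}).
\end{enumerate}

The lower bounds rest on a new inequality. Let $H(t)$ be the collision probability of a Gaussian point and its perturbation by noise of duration $t$. O'Donnell, Wu and Zhou \cite{OWZ14} observed that noise stability is log-convex. Hence, for a symmetric family, if $H$ decays at rate at least $s$ after time $T$, then $H(T)\le e^{-sT}$. The Gaussian profile meets this bound with equality, so log-convexity cannot exclude it. We improve the bound to $H(T)=O(\Psi(sT))$. The reason is that the logarithm of a smooth, positive, approximate eigenfunction has a gradient of almost constant length. The mass of such a function is therefore spread over many levels, and no indicator function correlates well with it.

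\subsubsection{Results on radial kernels (Problem~\ref{p:radial})}

Let $s_0$ be the smallest point of the support of $\nu$. Call $k$ \emph{tame} if $\log(\sqrt t\,k(t))$ is convex or concave on some interval $[t_0,\infty)$.
\begin{enumerate}
\item \textbf{Characterization.} A tame profile has dimension-free distortion if and only if $k(t)/\Psi(s_0t)$ is bounded. The condition is necessary for every profile (Theorem~\ref{t:char}). It holds for the Mat\'ern kernels and for $e^{-\|x-y\|^\alpha}$ with $0<\alpha<2$.
\item \textbf{Near neighbor search.} For a fixed approximation factor $c>1$ and far-point collision probability $p_2\to0$, the optimal Euclidean exponent $\rho=\log p_1/\log p_2$ is
\[
\frac1{c^2}+\Bigl(1-\frac1{c^2}\Bigr)\frac{\log\log(1/p_2)}{2\log(1/p_2)}+O_c\Bigl(\frac1{\log(1/p_2)}\Bigr)
\]
(Theorem~\ref{t:rho}). The leading term is due to \cite{AI06,OWZ14}. A fine-grained lower bound was previously known on the sphere, with nearly orthogonal far points \cite{AILRS15}.
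\end{enumerate}

\section{Preliminaries}

Logarithms are natural. The symbols $O$, $\Omega$, $\Theta$ and $\asymp$ hide absolute constants, unless they carry a subscript.

\subsection{Hashing by Overlap}

On a finite set only the pattern of equalities between labels matters. We may thus assume that a family has finitely many outcomes and labels, and the collision matrices form a polytope. Suppose that $c_1K\le p\le c_2K$ on distinct points, where $c_1\le1\le c_2$. Using the family with probability $1/c_2$, and the identity map otherwise, gives distortion at most $c_2/c_1$. We call this step \emph{thinning}.

\begin{lemma}[MinHash \cite{Bro97}]\label{l:minhash}
Let $u_x$, $x\in S$, be probability densities on $\R^d$, and put $\chi(x,y)=\int\min\{u_x,u_y\}$. There is a symmetric family with $\chi/2\le p\le\chi$.
\end{lemma}
\begin{proof}
Draw independent uniform points from the union of the regions under the graphs of the $u_x$. Label $x$ by the index of the first point under its own graph. Then $p=\chi/(2-\chi)$.
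\end{proof}

\subsection{Ball Carving}

Uniform densities on balls give the ball carving hash used in \cite{AI06}. Scale mixtures of ball overlaps were studied by Gneiting \cite{Gne99}. Define
\[
\Psi_n(x)=\frac{(1-x/n)_+^n}{\sqrt{1+x}},\qquad \Psi_\infty=\Psi .
\]

\begin{lemma}\label{l:carve}
Let $S\subset\R^d$ be finite, $d\ge3$, $s\ge0$ and $n\in\{(d+1)/2,\infty\}$. There is a symmetric family with $p(x,y)\asymp\Psi_n(s\|x-y\|^2)$.
\end{lemma}
\begin{proof}
For $s=0$ use a constant function. Let $s>0$ and $n=(d+1)/2$, and let $u_x$ be uniform on the ball of radius $\sqrt{n/(4s)}$ about $x$. Put $a=\sqrt{s/n}\,\|x-y\|$. The overlap is zero if $a\ge1$. Otherwise it is $I(a)/I(0)$, where $I(a)=\int_a^1(1-v^2)^{n-1}dv$. Substituting $v^2=a^2+(1-a^2)z$ gives
\[
I(a)=\frac{(1-a^2)^n}{2n}\,\E\bigl(a^2+(1-a^2)Z\bigr)^{-1/2},\qquad Z\sim\mathrm{Beta}(1,n).
\]
The expectation is at least $(a^2+1/n)^{-1/2}$ by Jensen's inequality. It is at most $\min\{1/a,\E Z^{-1/2}\}$, and $\E Z^{-1/2}\le\sqrt{2\pi n}$. Hence the overlap is $\asymp\Psi_n(na^2)$, and Lemma~\ref{l:minhash} applies. For $n=\infty$, embed $S$ in a space of sufficiently high dimension and use the pointwise limit $\Psi_n\to\Psi$.
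\end{proof}

\subsection{The Ornstein--Uhlenbeck Semigroup}

Let $\gamma$ denote the standard Gaussian measure on $\R^d$, and also its density. For independent $X,Z\sim\gamma$, write $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$ and $P_tf(x)=\E[f(X_t)\mid X=x]$. Then $P_t=e^{-tL}$, where $L=-\Delta+x\cdot\nabla$ is self-adjoint and nonnegative on $L^2(\gamma)$.

Let $\varphi\ge0$ be bounded and not almost everywhere zero, and put $\psi=P_{T/2}\varphi$. Then $\psi$ is positive and smooth, with bounded derivatives. We use three standard facts (see \cite{BGL14}), in which $f$ is any Lipschitz function:
\begin{align}
\int f\,L\psi\,d\gamma&=\int\ip{\nabla f}{\nabla\psi}\,d\gamma,\label{e:parts}\\
\int\|\nabla^2\psi\|_{\mathrm{F}}^2\,d\gamma&\le\int(L\psi)^2\,d\gamma,\label{e:bochner}\\
\nabla^2\log\psi&\succeq-I/T.\label{e:semi}
\end{align}
Inequality \eqref{e:bochner} follows from Bochner's identity. Inequality \eqref{e:semi} holds because $\psi(x)$ is $\exp(-\|x\|^2/(2(e^T-1)))$ times a Laplace transform, which is log-convex. Eldan and Lee \cite{EL18} used \eqref{e:semi} to improve Markov's inequality for smoothed functions. Lemma~\ref{l:level} below is an estimate of a similar kind for approximate eigenfunctions.

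\section{Hashing the Gaussian Kernel}

We approximate a profile from below by ball carving kernels of different radii. A \emph{curve} is a function $t\mapsto w\Psi_n(st)$, with weight $w>0$ and slope $s\ge0$. It is \emph{admissible} if it is at most $k$ on $[0,\infty)$. Define
\[
\Gamma_n(k)=\sup_{t>0}\ \frac{k(t)}{\sup\{F(t):F\text{ is an admissible curve}\}} .
\]

\subsection{The Algorithm}

Each distance may call for a different curve, and the sum of all these curves may be much larger than $k$. Algorithm~\ref{a:mix} keeps a subfamily whose sum is comparable to its maximum. Sparse selections of this kind are classical in the approximation of log-convex functions \cite{CK68}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Sampling a hash function for a radial kernel}\label{a:mix}
\KwIn{Finite $S\subset\R^d$, $n\in\{(d+1)/2,\infty\}$, profile $k$ with $\Gamma=\Gamma_n(k)<\infty$}
\KwOut{A random function $h$ on $S$}
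Let $\tau_1<\dots<\tau_q$ be the nonzero squared distances in $S$\;
For each $a$, pick an admissible curve whose value at $\tau_a$ is at least $k(\tau_a)/(2\Gamma)$\;
For each $a$, let $F_a(t)=w_a\Psi_n(s_at)$ be a picked curve that is largest at $\tau_a$\;
Mark the index $1$\;
\For{$b=2$ \KwTo $q$}{
Mark $b$ if $F_b(\tau_b)\ge2F_a(\tau_b)$, where $a$ is the most recently marked index\;}
Keep the largest marked index\;
\ForEach{other marked index $a$, in decreasing order}{
Keep $a$ if $F_a(\tau_a)\ge2F_b(\tau_a)$, where $b$ is the most recently kept index\;}
Choose a kept index $a$ with probability $w_a/4$, and no index with the remaining probability\;
\Return a hash from Lemma~\ref{l:carve} with slope $s_a$, or the identity if no index was chosen\;
\end{algorithm}

\subsection{Correctness}

We first show that the algorithm loses only a constant factor beyond $\Gamma_n(k)$.

\begin{lemma}\label{l:mix}
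Algorithm~\ref{a:mix} is well defined. After thinning, its distortion is $O(\Gamma_n(k))$.
\end{lemma}
\begin{proof}
Where $\Psi_n(st)>0$, its logarithmic derivative in $t$ is $-s/(1-st/n)-s/(2+2st)$, which is strictly decreasing in $s$. Let $a<b$. If $s_b>s_a$, then $F_b/F_a$ is strictly decreasing on $[0,\tau_b]$. This is impossible, since the ratio is at most $1$ at $\tau_a$ and at least $1$ at $\tau_b$. Hence $s_b\le s_a$, and $F_a/F_b$ is nonincreasing on $[0,\infty)$, with the convention $0/0=0$.

After the first loop, every index $c$ has a marked $a\le c$ with $F_a(\tau_c)\ge F_c(\tau_c)/2$. Moreover, $F_a\le F_b/2$ on $[\tau_b,\infty)$ for all marked $a<b$. If the second loop drops $a$ in favor of $b$, then $F_a\le2F_b$ on $[\tau_a,\infty)$. So every index $c$ has a kept $b$ with $F_b(\tau_c)\ge k(\tau_c)/(8\Gamma)$.

For consecutive kept indices $a<b$, we have $F_b\le F_a/2$ on $[0,\tau_a]$ and $F_a\le F_b/2$ on $[\tau_b,\infty)$. Fix $t\ge0$. The values $F_a(t)$ for kept indices with $\tau_a\le t$ grow geometrically in $a$, and those with $\tau_a>t$ decay geometrically. Each is at most $k(t)$, so their sum is at most $4k(t)$. At $t=0$ this shows that the probabilities $w_a/4$ sum to at most $1$.

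By Lemma~\ref{l:carve}, the collision probability at squared distance $\tau_c$ is $\asymp\sum_{a\text{ kept}}F_a(\tau_c)$. This sum lies between $k(\tau_c)/(8\Gamma)$ and $4k(\tau_c)$.
\end{proof}

In finite dimension the overlap of two balls eventually decays faster than a Gaussian. The next lemma uses this to cancel the square-root factor at large distances.

\begin{lemma}\label{l:gamma}
For $k(t)=e^{-t}$ and $100\le n<\infty$, we have $\Gamma_n(k)=O((n/\log n)^{1/4})$.
\end{lemma}
\begin{proof}
For $\eta>0$, put $s=1/(1+\eta)$ and $t_\eta=n\eta$. The function $\Phi(t)=t+n\log(1-st/n)$ is concave on $[0,n/s)$, with $\Phi(0)=0$ and $\Phi'(0)=1-s$. Its maximum is $M=n(\eta-\log(1+\eta))$, attained at $t_\eta$. Writing $M=n\int_0^\eta\frac{x}{1+x}dx$ shows that
\begin{equation}\label{e:M}
(1-s)t_\eta\le2M\le n\eta^2 .
\end{equation}
Let $Q(t)=e^t\Psi_n(st)$, which equals $e^{\Phi(t)}/\sqrt{1+st}$ where it is positive, and let $A_\eta=Q(t_\eta)$. For $t\ge t_\eta/2$ we have $Q(t)\le\sqrt2A_\eta$. On $[0,t_\eta/2]$, concavity and \eqref{e:M} bound $Q$ by $e^{2Mt/t_\eta}/\sqrt{1+st}$. This function is log-convex, so its endpoint values bound it by $\max\{1,\sqrt2A_\eta\}$. Therefore the curve of slope $s$ and weight $1/(\sqrt2A_\eta)$ is admissible whenever $A_\eta\ge1$.

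At $\eta_1=\sqrt{(\log n)/(2n)}$ we have $e^{2M}\le\sqrt n<st_{\eta_1}$, so $A_{\eta_1}<1$. Also $A_\eta\to\infty$ as $\eta\to\infty$, since $st_\eta\le n$. Hence there is a largest $\eta_0$ with $A_{\eta_0}=1$, and $\eta_0>\eta_1$.

Now fix $T>0$. If $T\ge n\eta_0$, the curve for $\eta=T/n$ is admissible and has value $e^{-T}/\sqrt2$ at $T$. Otherwise use $\eta=\eta_0$, whose weight is $1/\sqrt2$. Concavity and \eqref{e:M} give $2\Phi(T)\ge2MT/t_\eta\ge(1-s)T$, and so
\[
Q(T)^2\ge\frac{1+(1-s)T}{1+T}\ge1-s\ge\frac{\eta_1}{1+\eta_1}.
\]
It follows that $\Gamma_n(k)=O(\eta_1^{-1/2})$.
\end{proof}

Lemmas~\ref{l:mix} and~\ref{l:gamma} give the upper bound.

\begin{theorem}\label{t:upper}
For $d\ge3$, the Gaussian kernel has symmetric distortion $O((d/\log d)^{1/4})$ on $\R^d$. The same bound holds for every profile.
\end{theorem}
\begin{proof}
Distortion is nondecreasing in $d$, so we may assume that $n=(d+1)/2\ge100$ and apply the two lemmas. By scaling, the same bound $D$ holds for $e^{-z\|x-y\|^2}$, for every $z\ge0$. On a finite set, the kernel matrices of distortion at most $D$ form a closed convex set. Hence the bound passes to mixtures over $z$.
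\end{proof}

\subsection{Extension to Softmax and Bounded Data}

On a bounded domain we can remove the dependence on $d$ by reweighting Gaussian densities. Rescale so that the kernel is $e^{-r^2/8}$, where $r=\|x-y\|$, and suppose that all points have norm at most $R$. For a positive function $W$, define
\[
u_x(z)=W(\xi_x)\,\gamma(z-x),\qquad \xi_x=\ip{x-z}{x}/R .
\]
Let $x\ne y$. Substitute $z=(x+y)/2+G$ with $G\sim\gamma$, and put $J=\ip G{x-y}\sim N(0,r^2)$. Then
\begin{equation}\label{e:overlap}
\int\min\{u_x,u_y\}=e^{-r^2/8}\ \E\min\bigl\{W(\xi_x)e^{J/2},\,W(\xi_y)e^{-J/2}\bigr\}.
\end{equation}
Let $x_\perp$ be the common component of $x$ and $y$ orthogonal to $x-y$. Then $\zeta=-\ip G{x_\perp}/R$ is a centered Gaussian of variance at most $1$, independent of $J$, and
\begin{equation}\label{e:xi}
\xi_x=\mu_x+\zeta-\frac{2\mu_xJ}{r^2},\qquad \xi_y=\mu_y+\zeta+\frac{2\mu_yJ}{r^2},
\end{equation}
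where $\mu_x=\ip{x-y}x/(2R)$ and $\mu_y=\ip{y-x}y/(2R)$. We will also use that $\E e^{-b|J|}\asymp1/(1+r)$ for $\frac14\le b\le1$.

\begin{theorem}\label{t:softmax}
Let $m=\min\{\beta,d\}\ge3$. The softmax kernel has symmetric distortion $O((m/\log m)^{1/4})$.
\end{theorem}
\begin{proof}
The softmax kernel is $e^{-r^2/8}$ on the sphere of radius $R=2\sqrt\beta$. By Theorem~\ref{t:upper}, it suffices to prove the bound $O((\beta/\log\beta)^{1/4})$. Thinning a constant function gives distortion $e^{2\beta}$, so we may assume that $R$ is large. Choose
\[
\lambda=\sqrt{\tfrac12\log R},\qquad \Lambda=\sqrt{R\lambda},\qquad W(\xi)=\min\{e^{\lambda\xi-\lambda^2/2},\Lambda\}.
\]
On the sphere, $\mu_x=\mu_y=\mu:=r^2/(4R)\le R$, and $\zeta$ has variance $v=1-\mu/R$. The arguments of $W$ in \eqref{e:overlap} are $\mu+\zeta\mp J/(2R)$. Since $\log W$ is $\lambda$-Lipschitz and $\lambda\le R/2$, the minimum lies between $W(\mu+\zeta)e^{-3|J|/4}$ and $W(\mu+\zeta)e^{-|J|/4}$. Writing $w(\mu)=\E W(\mu+\zeta)$, we obtain
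\[
\int\min\{u_x,u_y\}\asymp e^{-r^2/8}\,\frac{w(\mu)}{1+r},\qquad r=2\sqrt{R\mu},\qquad\int u_x=w(0).
\]

We claim that $w(\mu)\le1+r$. Note that $w(\mu)\le\min\{e^{\lambda\mu},\Lambda\}$. If $\mu\ge\lambda$, then $\Lambda\le r$. On $[0,\lambda]$ we have $e^{\lambda\mu}\le1+2\sqrt{R\mu}$, because the left side is convex, the right side is concave, and the inequality holds at both endpoints.

For a lower bound, first let $\mu\ge3\lambda$. Then $W(\mu+\zeta)=\Lambda$ whenever $\zeta\ge0$, so $w(\mu)/(1+r)\ge\Lambda/(2+4R)=\Omega(\sqrt{\lambda/R})$. Next let $\mu\le3\lambda$, and put $Y=e^{\lambda\zeta-\lambda^2/2}$. On the event $\zeta\le\lambda v$ we have $e^{\lambda\mu/6}Y\le e^{\lambda^2}\le\Lambda$, so $W(\mu+\zeta)\ge e^{\lambda\mu/6}Y$. Also $\E[Y;\zeta\le\lambda v]=\frac12e^{-\lambda^2\mu/(2R)}\ge\frac14$. Hence $w(\mu)\ge\frac14e^{\lambda\mu/6}$, and
\[
\Bigl(\frac{w(\mu)}{1+r}\Bigr)^2\ge\frac{1+\lambda\mu/3}{32(1+4R\mu)}\ge\frac{\lambda}{384R}.
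\]
In particular $\frac14\le w(0)\le1$. Apply Lemma~\ref{l:minhash} to the densities $u_x/w(0)$ and thin. The distortion is $O(\sqrt{R/\lambda})=O((\beta/\log\beta)^{1/4})$.
\end{proof}

\begin{theorem}\label{t:ball}
On a set of diameter $R\ge1$, in any dimension, the Gaussian kernel has symmetric distortion $O(\sqrt R)$.
\end{theorem}
\begin{proof}
After translating, rescaling and enlarging $R$ by a constant factor, we are in the setting of \eqref{e:overlap} with $R$ large. Take $W(\xi)=1+|\xi|$. Then $1\le\int u_x\le2$, so normalization costs only a constant. It suffices to show that the expectation in \eqref{e:overlap} lies between $\Omega(R^{-1/2})$ and $O(1)$. Observe that $|\mu_x|,|\mu_y|\le r/2$ and $\mu_x+\mu_y=r^2/(2R)$.

By \eqref{e:xi}, the minimum is at most $1+|\zeta|+|J|/r+\frac r2e^{-|J|/2}$, whose expectation is $O(1)$. It is at least $e^{-|J|/2}$, which gives the lower bound when $r\le\sqrt R$. For $r>\sqrt R$, put $J_0=\log\frac{1+|\mu_y|}{1+|\mu_x|}$, so that $|J_0|+1\le r$. The event $\{|\zeta|\le1,\ |J-J_0|\le1\}$ has probability $\Omega(1/r)$. On it, $|\xi_x-\mu_x|\le2$ and $|\xi_y-\mu_y|\le2$. The minimum is then at least a constant times $\sqrt{(1+|\mu_x|)(1+|\mu_y|)}\ge r/\sqrt{2R}$.
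\end{proof}

\subsection{Lower Bound}

Let $\mathcal M$ be a disjoint union of finitely many copies of $\R^d$, each carrying a positive multiple of $\gamma$. The operators $P_t$ and $L$ act on each copy separately. Integrals and $L^2$ norms below are over $\mathcal M$, and $|A|$ is the measure of $A\subseteq\mathcal M$. Our first lemma improves Chebyshev's inequality by a factor of order $\sqrt N$.

\begin{lemma}\label{l:level}
Let $T>0$, $s\ge0$ and $N=sT$. Let $\varphi\ge0$ be bounded, with $\|\varphi\|_2=1$ and $\ip\varphi{P_{2T}\varphi}\le e^{-2N}$. Then $\psi=P_{T/2}\varphi$ satisfies $\|\psi\|_2^2\le e^{-N}$. If $N\ge1$, then also
\[
\theta^2\,|\{\psi>\theta\}|\le\frac{3.4\,e^{-N}}{\sqrt N}\qquad\text{for all }\theta>0 .
\]
\end{lemma}
\begin{proof}
Discard the copies on which $\varphi$ vanishes almost everywhere. Let $\sigma$ be the spectral measure of $L$ at $\varphi$. It is a probability measure with $\int e^{-2Tz}d\sigma(z)\le e^{-2N}$. By Cauchy--Schwarz, $\|\psi\|_2^2=\int e^{-Tz}d\sigma\le e^{-N}$. Assume from now on that $N\ge1$.

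\emph{Step 1: $\psi$ is an approximate eigenfunction.} Put $\varepsilon=L\psi-s\psi$. Using $x^2e^{-x}\le1+e^{-2x}$ with $x=(z-s)T$, we get
\[
\|\varepsilon\|_2^2=\int(z-s)^2e^{-Tz}\,d\sigma(z)\le\frac{2e^{-N}}{T^2}.
\]

\emph{Step 2: $Q=\|\nabla\log\psi\|^2$ is close to $s$.} By \eqref{e:semi}, the matrix
\[
\frac{\nabla^2\psi}{\psi}=\nabla^2\log\psi+(\nabla\log\psi)(\nabla\log\psi)^{\top}
\]
has an eigenvalue that is at least $Q-1/T$. Hence, pointwise,
\[
Q^2\le(Q-1/T)_+^2+\frac{2Q}T\le\frac{\|\nabla^2\psi\|_{\mathrm F}^2}{\psi^2}+\frac{2Q}T .
\]
By \eqref{e:parts}, $\int Q\psi^2=\ip\psi{L\psi}=s\|\psi\|_2^2+\ip\psi\varepsilon\le(N+\sqrt2)e^{-N}/T$. Together with \eqref{e:bochner}, this gives
\begin{align*}
\int(Q-s)^2\psi^2&\le\|L\psi\|_2^2+\frac2T\ip\psi{L\psi}-2s\ip\psi{L\psi}+s^2\|\psi\|_2^2\\
&=\|\varepsilon\|_2^2+\frac2T\ip\psi{L\psi}\le\frac{7Ne^{-N}}{T^2}.
\end{align*}

\emph{Step 3: the level sets.} Let $f=(\psi-\theta^2/\psi)_+$ and $\omega=(1+\theta^2/\psi^2)\one_{\{\psi>\theta\}}$. The function $f$ is Lipschitz, with $\nabla f=\omega\nabla\psi$ almost everywhere. Moreover,
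\[
0\le f\le\psi,\qquad0\le\omega\le2,\qquad\omega\psi^2-f\psi=2\theta^2\one_{\{\psi>\theta\}} .
\]
Identity \eqref{e:parts} reads $\int\omega Q\psi^2=s\int f\psi+\int f\varepsilon$. Therefore
\begin{align*}
2s\theta^2|\{\psi>\theta\}|&=\int f\varepsilon-\int\omega(Q-s)\psi^2\\
&\le\|\psi\|_2\bigl(\|\varepsilon\|_2+2\|(Q-s)\psi\|_2\bigr)\le\frac{(\sqrt2+2\sqrt{7N})e^{-N}}T .
\end{align*}
Divide by $2s$, and use $N\ge1$ and $1/\sqrt2+\sqrt7<3.4$.
\end{proof}

We now apply this to the buckets of a hash family. Taking a geometric mean lets us handle two different hash functions at once.

\begin{lemma}[Collision inequality]\label{l:collision}
Let $(h,g)$ be a random pair of measurable functions on $\R^d$, with finitely many outcomes and labels. Put $H(t)=\Pr[h(X)=g(X_t)]$, where $(X,X_t)$ is independent of $(h,g)$. For $T>0$, $T'\ge3T$ and $s\ge0$,
\[
H(T)\le\max\bigl\{35\,\Psi(sT),\ e^{s(T'-T)}H(T')\bigr\}.
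\]
If $h=g$, this holds for all $T'>T$.
\end{lemma}
\begin{proof}
Form $\mathcal M$ with one copy of $\R^d$ for each outcome of $(h,g)$ and each label $\ell$, weighted by the probability of the outcome. On that copy, let $A=\{h=\ell\}$ and $B=\{g=\ell\}$. Then $|A|=|B|=1$ and $H(t)=\ip{\one_A}{P_t\one_B}$. We may assume that $H(T)>e^{s(T'-T)}H(T')$. Put $N=sT$.

\textbf{Case 1:} $T'\ge3T$. Define
\[
u=P_{T/2}\one_A,\qquad v=P_{T/2}\one_B,\qquad\varphi=\sqrt{uv/H(T)},\qquad\psi=P_{T/2}\varphi .
\]
Then $\|\varphi\|_2=1$. By Cauchy--Schwarz, $(P_{t/2}\sqrt{uv})^2\le P_{t/2}u\cdot P_{t/2}v$, so $\ip\varphi{P_t\varphi}\le H(T+t)/H(T)$. At $t=T'-T\ge2T$ this is at most $e^{-st}$. Jensen's inequality for the spectral measure of $\varphi$ now gives $\ip\varphi{P_{2T}\varphi}\le e^{-2N}$, so Lemma~\ref{l:level} applies. By Cauchy--Schwarz again,
\[
H(T)=\Bigl(\int\varphi\sqrt{uv}\Bigr)^2\le\ip u\varphi\ip v\varphi=\int_A\psi\cdot\int_B\psi .
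\]
If $N<1$, each factor is at most $\|\psi\|_2\le e^{-N/2}$. If $N\ge1$, put $b=3.4e^{-N}/\sqrt N$. Each factor is then at most $\int_0^\infty\min\{1,b/\theta^2\}\,d\theta=2\sqrt b$. In both cases $H(T)\le20\Psi(N)$.

\textbf{Case 2:} $h=g$ and $T'>T$. Now $A=B$, so $H$ is a mixture of exponentials and is log-convex. Our assumption therefore implies $H(T/3)>e^{2N/3}H(T)$. Case 1, applied to the times $T/3$ and $T$, yields $H(T)\le20e^{-2N/3}\Psi(N/3)\le35\Psi(N)$.
\end{proof}

\begin{corollary}\label{c:transfer}
Let $\mathcal X$ be a subset of a Euclidean space, and let $K^-,K^+$ be bounded continuous functions on $\mathcal X\times\mathcal X$. Suppose that every finite subset of $\mathcal X$ has an asymmetric family with $K^-\le p\le K^+$. For measurable $f:\R^d\to\mathcal X$, put $\kappa^\pm(t)=\E K^\pm(f(X),f(X_t))$. Then, for $T>0$, $T'\ge3T$ and $s\ge0$,
\[
\kappa^-(T)\le\max\bigl\{35\,\Psi(sT),\ e^{s(T'-T)}\kappa^+(T')\bigr\}.
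\]
If the families are symmetric, this holds for all $T'>T$.
\end{corollary}
\begin{proof}
If $f$ has finite range, compose it with a family on that range. Then $\kappa^-\le H\le\kappa^+$, and Lemma~\ref{l:collision} applies. A general $f$ is a pointwise limit of measurable maps into $\mathcal X$ with finite range, so dominated convergence finishes the proof.
\end{proof}

It remains to compute the average of the softmax kernel under noise.

\begin{lemma}\label{l:sphere}
Let $m\ge20$ be an integer, $\beta\ge m$ and $1\le\tau\le m/20$. Let $\vartheta$ be the angle between $X$ and $Y=X_{\tau/\beta}$ in $\R^m$. Then
\[
e^{-\tau-1}\le\E e^{-\beta(1-\cos\vartheta)}\le e^{-\tau+23\tau^2/m}.
\]
\end{lemma}
\begin{proof}
Put $\varrho=e^{-\tau/\beta}$. The Gaussian vectors $U=(X+Y)/2$ and $V=(X-Y)/2$ are independent. We have $\ip XY=\|U\|^2-\|V\|^2$ and $\|X\|\|Y\|\le\|U\|^2+\|V\|^2$. Hence $1-\cos\vartheta\le2\|V\|^2/\|U\|^2$ when $\|U\|\ge\|V\|$, and the same bound is trivial otherwise. Consequently
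\[
\beta\,\E(1-\cos\vartheta)\le2\beta\cdot\frac{1-\varrho}{1+\varrho}\cdot\frac m{m-2}\le\frac{\tau m}{m-2}\le\tau+1 .
\]
Jensen's inequality gives the lower bound.

For the upper bound, use $1-\cos\vartheta\ge\frac12\sin^2\vartheta=\frac12(1-\varrho^2)A/B$. Here $B=\|Y\|^2\sim\chi^2_m$, and $A\sim\chi^2_{m-1}$ is the squared length of the component of $Z$ orthogonal to $X$. Put $a=\beta(1-\varrho^2)/2$, so that $\tau-\tau^2/m\le a\le\tau$. Since $A/B\ge1+\log(A/B)$,
\[
\E e^{-aA/B}\le e^{-a}\,\E(B/A)^a\le e^{-a}\bigl(\E B^{2a}\cdot\E A^{-2a}\bigr)^{1/2}\le e^{-a}\Bigl(\frac{m+4a}{m-3-4a}\Bigr)^a .
\]
The last step uses the formula $\E(\chi_j^2)^q=2^q\,\Gamma(j/2+q)/\Gamma(j/2)$ and the bounds $\log(x-1)\le(\log\Gamma)'(x)\le\log x$ for Euler's Gamma function. Finally, $m-3-4a\ge m/2$ and $a(8a+3)\le11\tau^2$, so the right side is at most $e^{-a+22\tau^2/m}$.
\end{proof}

\begin{theorem}[Distortion lower bound]\label{t:lower}
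For $m=\min\{\beta,d\}\ge3$, the softmax kernel has asymmetric distortion $\Omega((m/\log m)^{1/4})$. For $d\ge3$, the Gaussian kernel on $\R^d$ has asymmetric distortion $\Omega((d/\log d)^{1/4})$.
\end{theorem}
\begin{proof}
Round $m$ down to an integer. Since distortion is at least $1$, we may assume that $m$ is large. Let $D$ be the asymmetric distortion of the softmax kernel $K$, and set
\[
T=\sqrt{m/\log m},\qquad T'=T\log m,\qquad s=1-25/T .
\]
Then $s\ge0$ and $3\le3T\le T'\le m/20$. Apply Corollary~\ref{c:transfer} with $K^-=K/D$, $K^+=K$ and $f(x)=x/\|x\|$ on $\R^m\subseteq\R^d$, at the times $T/\beta$ and $T'/\beta$ and with rate $s\beta$. By Lemma~\ref{l:sphere},
\[
\frac{e^{-T-1}}D\le\max\Bigl\{35\,\Psi(T-25),\ e^{s(T'-T)-T'+23\log m}\Bigr\}
=e^{25-T}\max\Bigl\{\frac{35}{\sqrt{T-24}},\ \frac1{m^2}\Bigr\}.
\]
Thus $D=\Omega(\sqrt T)$. For the second claim, restrict the Gaussian kernel to the sphere of radius $\sqrt{d/2}$, where it is the softmax kernel with $\beta=d$.
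\end{proof}

\begin{remark}[Bounded data and scale-free estimators]\label{r:cons}
A sphere of diameter $R\ge3$ corresponds to $\beta=R^2/2$. For $d\ge R^2$ it forces distortion $\Omega(\sqrt R/(\log R)^{1/4})$, which nearly matches Theorem~\ref{t:ball}. The $(\frac12,M)$-scale-free estimators of \cite{CS17} require $\sqrt K/M\le p\le M\sqrt K$. The square root of a Gaussian kernel is again Gaussian. By thinning, a value of $M$ that works for all finite subsets of $\R^d$ must therefore be $\Omega((d/\log d)^{1/8})$.
\end{remark}

\section{Dimension-Free Hashing of Radial Kernels}

Fix a profile $k$. It is smooth on $(0,\infty)$ and log-convex. Its decay rate $s(t)=-k'(t)/k(t)$ is nonincreasing and tends to $s_0=\min\operatorname{supp}\nu$. Also $k(t)\le e^{-s_0t}$.

\subsection{The Algorithm}

We run Algorithm~\ref{a:mix} with $n=\infty$. The natural candidate at squared distance $T$ is the curve
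\[
F_T(t)=k(T)\,\frac{\Psi(s(T)t)}{\Psi(s(T)T)},
\]
which agrees with $k$ at $T$. If $F_T\le Ck$ everywhere, with $C$ independent of $T$, then $\Gamma_\infty(k)\le C$.

\subsection{Correctness}

\begin{lemma}\label{l:tame}
If $k$ is tame and $k(t)/\Psi(s_0t)$ is bounded, then $\Gamma_\infty(k)<\infty$.
\end{lemma}
\begin{proof}
Let $f(t)=\log(\sqrt t\,k(t))$ be convex or concave on $[t_0,\infty)$, where $t_0>0$. Note that $f'(t)=1/(2t)-s(t)$. Fix $T$ and write $s=s(T)$. Log-convexity gives $k(t)\ge k(T)e^{-s(t-T)}$ for all $t\ge0$. Hence
\begin{equation}\label{e:tangent}
F_T\le k\ \text{ on }[T,\infty),\qquad F_T\le\sqrt{1+sT}\;k\ \text{ on }[0,\infty).
\end{equation}
Taking $t=0$ also gives $sT\le-\log k(T)$, so \eqref{e:tangent} handles all $T\le t_0$. Let $T>t_0$.

\textbf{Case 1:} $f$ is convex. For $t\in[t_0,T]$ we have $f(t)\ge f(T)-(T-t)f'(T)$, and hence
\[
\sqrt t\,k(t)e^{st}\ge e^{-1/2}\sqrt T\,k(T)e^{sT}.
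\]
Since $(1+st)/t$ is decreasing, this gives $F_T\le e^{1/2}k$ on $[t_0,T]$. For $t\le t_0$,
\[
F_T(t)\le\frac{F_T(t_0)}{\Psi(st_0)}\le\frac{e^{1/2}\,k(t)}{\Psi(s(t_0)t_0)} .
\]
So $F_T\le Ck$ with $C$ independent of $T$.

\textbf{Case 2:} $f$ is concave. Then $f'$ decreases to $-s_0$, so $f'\ge-s_0$ on $[t_0,\infty)$. If $s_0=0$, this says that $sT\le\frac12$, and \eqref{e:tangent} suffices. If $s_0>0$, then $\sqrt t\,k(t)e^{s_0t}$ is nondecreasing on $[t_0,\infty)$. Thus $k(t)/\Psi(s_0t)$ is bounded away from zero on $[0,\infty)$. It is also bounded above, so a single curve of slope $s_0$ serves every $T$.
\end{proof}

For the converse we let the dimension grow in the collision inequality.

\begin{lemma}\label{l:flat}
Let $k^-,k^+$ be bounded continuous functions on $[0,\infty)$. Suppose that every finite subset of every $\R^d$ has an asymmetric family with $k^-(\|x-y\|^2)\le p(x,y)\le k^+(\|x-y\|^2)$. Then, for $T>0$, $T'\ge3T$ and $s\ge0$,
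\[
k^-(T)\le\max\bigl\{35\,\Psi(sT),\ e^{s(T'-T)}k^+(T')\bigr\}.
\]
If the families are symmetric, this holds for all $T'>T$.
\end{lemma}
\begin{proof}
Apply Corollary~\ref{c:transfer} with $f(x)=x/\sqrt2$, at the times $T/d$ and $T'/d$ and with rate $sd$. The variable $\|f(X)-f(X_{t/d})\|^2$ has the law of $(1-e^{-t/d})\chi_d^2$, which tends to $t$ in probability as $d\to\infty$.
\end{proof}

\begin{theorem}\label{t:char}
Let $k$ be a profile, and put $C_k=\sup_{t\ge0}k(t)/\Psi(s_0t)$. If its asymmetric distortion is at most $D$ in every dimension, then $C_k\le35D$. Conversely, if $k$ is tame and $C_k<\infty$, then its symmetric distortion is bounded independently of the dimension.
\end{theorem}
\begin{proof}
The converse follows from Lemmas~\ref{l:mix} and~\ref{l:tame}. The first claim is trivial if $s_0=0$. Otherwise apply Lemma~\ref{l:flat} with $k^-=k/D$, $k^+=k$ and $0\le s<s_0$. The second term of the maximum vanishes as $T'\to\infty$, so $k(T)\le35D\,\Psi(sT)$. Now let $s$ tend to $s_0$.
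\end{proof}

\begin{remark}[Examples]
A profile is tame if $t^2(\log k)''(t)$ is monotone or tends to infinity. This covers the kernels $e^{-\|x-y\|^\alpha}$ with $0<\alpha<2$, the rational quadratic kernels and the Mat\'ern kernels. All of them have $s_0=0$, so their distortion is dimension-free. The profiles $e^{-t}(1+t)^{-a}$, $a\ge0$, are also tame. Their distortion is dimension-free exactly when $a\ge\frac12$.
\end{remark}

\subsection{Extension to Near Neighbor Search}

A symmetric family is \emph{$(1,c,p_1,p_2)$-sensitive} \cite{IM98} if $p\ge p_1$ at distances at most $1$ and $p\le p_2$ at distances at least $c$. Let $p_1^*(c,p_2)$ be the supremum of the values $p_1$ that are attainable on every finite subset of every $\R^d$.

\begin{theorem}\label{t:rho}
For all $c>1$ and $0<p_2<1$,
\[
p_1^*(c,p_2)\asymp p_2^{1/c^2}\Bigl(1+\frac{\log(1/p_2)}{c^2}\Bigr)^{-\frac12(1-1/c^2)} .
\]
\end{theorem}
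\begin{proof}
Let $s$ solve $\Psi(c^2s)=p_2$. Lemma~\ref{l:carve} with $n=\infty$, followed by thinning, gives $p_1^*=\Omega(\Psi(s))$.

Conversely, let $p_1$ be attainable and $0<\delta<1$. The functions
\[
k^-(t)=p_1\min\{1,(1-t)_+/\delta\},\qquad k^+(t)=p_2+\min\{1,(c^2+\delta-t)_+/\delta\}
\]
satisfy the hypothesis of Lemma~\ref{l:flat} with symmetric families. Take $T=1-\delta$ and $T'=c^2+\delta$, and let $\delta\to0$. This gives $p_1\le\max\{35\Psi(s),e^{s(c^2-1)}p_2\}=35\Psi(s)$. Hence $p_1^*\asymp\Psi(s)$.

Finally, $\Psi(s)=p_2^{1/c^2}(1+c^2s)^{1/(2c^2)}(1+s)^{-1/2}$. Since $c^{1/c^2}$ is bounded, $(1+c^2s)^{1/(2c^2)}\asymp(1+s)^{1/(2c^2)}$. The stated form follows from $c^2s\le\log(1/p_2)\le\frac32c^2s$.
\end{proof}

Taking logarithms gives the expansion of $\rho$ stated in the introduction.

\section{Conclusion}

We determined the hashing distortion of the Gaussian and softmax kernels up to absolute constants, in both the symmetric and the asymmetric model. One inequality for collision probabilities under Gaussian noise gave these lower bounds, the criterion for dimension-free hashing, and the second-order term of the optimal Euclidean exponent.

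Three questions remain. Our constructions are not designed for fast evaluation, and we do not know what distortion is possible in time polynomial in $d$. The sufficiency part of Theorem~\ref{t:char} assumes tameness, so Problem~\ref{p:radial} is still open for oscillating profiles. Finally, for arbitrary sets of diameter $R$, our upper and lower bounds differ by a factor $(\log R)^{1/4}$.

\begin{thebibliography}{AILRS15}
\small
\bibitem[AI06]{AI06} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.
\bibitem[AI09]{AI09} A.~Andoni and P.~Indyk. Dimension reduction in kernel spaces from locality-sensitive hashing. Manuscript, 2009.
\bibitem[AILRS15]{AILRS15} A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn and L.~Schmidt. Practical and optimal LSH for angular distance. \emph{NeurIPS}, 2015.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
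\bibitem[BIW19]{BIW19} A.~Backurs, P.~Indyk and T.~Wagner. Space and time efficient kernel density estimation in high dimensions. \emph{NeurIPS}, 2019.
\bibitem[Bro97]{Bro97} A.~Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem[Cha02]{Cha02} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[CK68]{CK68} J.~Clunie and T.~K\H{o}v\'ari. On integral functions having prescribed asymptotic growth II. \emph{Canadian Journal of Mathematics}, 1968.
\bibitem[CK15]{CK15} F.~Chierichetti and R.~Kumar. LSH-preserving functions and their applications. \emph{Journal of the ACM}, 2015.
\bibitem[CKPT19]{CKPT19} F.~Chierichetti, R.~Kumar, A.~Panconesi and E.~Terolli. On the distortion of locality sensitive hashing. \emph{SIAM Journal on Computing}, 2019.
\bibitem[CS17]{CS17} M.~Charikar and P.~Siminelakis. Hashing-based-estimators for kernel density in high dimensions. \emph{FOCS}, 2017. arXiv:1808.10530.
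\bibitem[CS20]{CS20} B.~Coleman and A.~Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. \emph{WWW}, 2020.
\bibitem[EL18]{EL18} R.~Eldan and J.~R.~Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 2018.
\bibitem[Gne99]{Gne99} T.~Gneiting. Radial positive definite functions generated by Euclid's hat. \emph{Journal of Multivariate Analysis}, 1999.
\bibitem[GW26]{GW26} B.~Gorodissky and T.~Wagner. Locality sensitive hashing for $p$-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.
\bibitem[IM98]{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem[OT22]{OT22} E.~O'Reilly and N.~M.~Tran. Stochastic geometry to generalize the Mondrian process. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
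\bibitem[OWZ14]{OWZ14} R.~O'Donnell, Y.~Wu and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Transactions on Computation Theory}, 2014.
\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Sch38]{Sch38} I.~J.~Schoenberg. Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 1938.
\bibitem[SRB+19]{SRB19} P.~Siminelakis, K.~Rong, P.~Bailis, M.~Charikar and P.~Levis. Rehashing kernel evaluation in high dimensions. \emph{ICML}, 2019.
\bibitem[WNM23]{WNM23} T.~Wagner, Y.~Naamad and N.~Mishra. Fast private kernel density estimation via locality sensitive quantization. \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
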